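# The Regret of Adaptive Linear Control under Arbitrary Prior Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown stable linear system along a single trajectory, when the learner knows a set of models containing the truth. Existing results identify particular settings in which the regret is of order $\sqrt T$ or $\log T$. We determine it up to one logarithmic factor for every compact model class, at every system and horizon. The cost may be any smooth strongly convex function, the inputs may be subject to a convex constraint, and the comparator is the optimal policy, which is generally nonlinear. The answer depends on one explicit number $\kappa_T$, a regularized restricted eigenvalue of the optimal policy's Gram matrix. One anytime algorithm, which does not know $\kappa_T$, has regret $O(\kappa_T^{-1}\log(1+\kappa_T\sqrt T))$. For separable costs and invertible state matrices, regret of order $1/\kappa_T$ is unavoidable even when the learner is given two candidate systems. For smooth classes we also match the logarithm, whenever the restricted eigenvalue is below a constant. Without smoothness, the dichotomy between $\log T$ and $\sqrt T$ fails: every exponent in $(0,1/2)$ is the minimax exponent of a fixed class of scalar linear quadratic regulators.

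## 1 Introduction

In adaptive linear control, a learner observes a state $x_t$, applies an input $u_t$, pays a cost, and moves to $x_{t+1}=Ax_t+Bu_t+w_t$. The matrices $A$ and $B$ are unknown. In applications they are rarely arbitrary: some entries are known, others vanish, and the rest may depend on a few physical quantities. We represent such knowledge by a *model class* $\mathcal M$ containing $[A\ B]$.

For the linear quadratic regulator (LQR) without prior structure, the optimal regret is of order $\sqrt T$ (Simchowitz & Foster, 2020). The optimal input is linear in the state, so playing it does not identify the system. Prior structure can remove this obstacle and make the regret logarithmic (Faradonbeh et al., 2020; Cassel et al., 2020). Recent work separates these two regimes for structured LQR (Ziemann & Sandberg, 2022; Liu, 2026).

These results leave three issues unresolved. They concern particular kinds of model classes. They rely on quadratic costs and unconstrained inputs. They also do not give the order of the regret when a system is close to the boundary between the regimes. This leads to the following question.

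**Question:** *For a given model class, cost, input set and system, what is the optimal regret at horizon $T$, and can one algorithm attain it?*

Our contributions are as follows.

- We define an explicit quantity $\kappa_T\in[T^{-1/2},1]$ and give an algorithm with regret $O(\kappa_T^{-1}\log(1+\kappa_T\sqrt T))$ (Theorem 1). The constant is uniform over model classes, input sets and horizons.
- Under a nondegeneracy assumption, we prove a lower bound of order $1/\kappa_T$ at every system of every class (Theorem 2). For smooth classes with a small restricted eigenvalue, we match the upper bound up to constants (Theorem 3).
- We exhibit LQR classes with minimax regret $T^{\alpha+o(1)}$ for each $\alpha\in(0,1/2)$. We also find the tight dependence on the optimal gain when $A$ is known, and on the saturation level when the input is bounded (Section 4).

### 1.1 Related Literature

**Table 1.** Regret guarantees for unknown dynamics.

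| Paper | Cost | Model class | Result |
|---|---|---|---|
| Simchowitz & Foster (2020) | Quadratic | Unstructured | $\tilde\Theta(\sqrt T)$ |
| Cassel et al. (2020); Jedra & Proutiere (2022) | Quadratic | $A$ or $B$ known | Polylogarithmic if nondegenerate |
| Ziemann & Sandberg (2022) | Quadratic | Smoothly parameterized | $\Omega(\sqrt T)$ if uninformative |
| Liu (2026) | Quadratic | Structured, near a nominal system | Order $1$, $\log T$ or $\sqrt T$ |
| **This work** | Strongly convex, convex input set | Any compact set | Tight up to a logarithm at each system and horizon |

Abbasi-Yadkori & Szepesvári (2011) proved $\tilde O(\sqrt T)$ regret for LQR. Mania et al. (2019) showed that the loss of certainty equivalence is quadratic in the estimation error. Structured systems were also studied by Ibrahimi et al. (2012) and B. Lee et al. (2024), and degenerate costs by Vignola et al. (2026). The closest result is the classification of Liu (2026). It distinguishes bounded from logarithmic regret, which ours does not. Unlike Simchowitz & Foster (2020), we do not track the dimension.

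For general convex costs, Plevrakis & Hazan (2020) and Cassel et al. (2022) obtain $\tilde O(\sqrt T)$ regret against linear policies. Schiffer & Janson (2025) and Hutchinson et al. (2026) study safety constraints on the state, and the former observe that a nonlinear controller speeds up estimation. Wang et al. (2025) obtain regret polylogarithmic in the number of episodes for nonlinear systems whose optimal policy is persistently exciting. Their bound is polynomial in the episode length.

In contextual bandits, conditions on the optimal policy's Gram matrix appear in Hao et al. (2020) and, in restricted form, in H. Lee et al. (2025). The induction that closes our upper bound has the same cyclic form as the one in the latter paper.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. For $M\succeq0$, let $\|\Delta\|_M^2=\operatorname{tr}(\Delta M\Delta^\top)$.

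**Problem Setting.** Let $x_t\in\mathbb R^n$, $u_t\in U\subseteq\mathbb R^m$, $z_t=(x_t,u_t)$ and $d=n+m$. The system $\theta=[A\ B]$ evolves as
$$x_0=0,\qquad x_{t+1}=\theta z_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}N(0,I).$$
The learner knows $U$, the cost $\ell$ and a class $\mathcal M\ni\theta$. It chooses $u_t$ from $x_t$, the past and an independent random seed. With $J_\theta$ the optimal average cost over all policies, its regret is
$$R_T(\theta)=\mathbb E_\theta\sum_{t<T}\ell(z_t)-TJ_\theta .$$

### 2.1 Assumptions

**Assumption 1 (Cost and inputs).** The cost $\ell:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\min\ell=\ell(0)=0$. The set $U$ is closed and convex and contains the unit ball.

**Assumption 2 (Stability).** $\mathcal M$ is a compact subset of a fixed compact set $\Theta$ on which $A$ has spectral radius less than one.

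**Assumption 3 (For lower bounds only).** The cost has the form $\ell(x,u)=\ell_1(x)+\ell_2(u)$, and $A$ is invertible on $\Theta$.

Positive constants $c,C$ may change from line to line and depend only on $(n,m,\mu,L,\Theta)$. They are uniform in $\mathcal M$, $U$, $\ell$, $\theta$ and $T$. The symbol $\asymp$ denotes equality up to such constants.

**Discussion of assumptions.** The set $U$ may be bounded or unbounded. The class $\mathcal M$ need not be convex or smooth, so sparse, low-rank and finite classes are covered. Invertibility of $A$ holds for every sampled continuous-time system.

**Remark 1.** If $U=\mathbb R^m$, open-loop stability can be replaced by a known gain $K_0$ that stabilizes all of $\Theta$. Substituting $u=K_0x+\tilde u$ gives a problem satisfying Assumptions 1–2 and changes $\kappa_T$ below by at most a constant factor. The lower bounds use stability only through Lemmas 1, 2(a) and 3–5, whose conclusions are preserved by this substitution. Constants then also depend on $K_0$.

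## 3 Certainty Equivalence with Probing on Demand

Each $\theta\in\Theta$ has an optimal feedback $\pi_\theta$, whose closed loop has a stationary law $\nu_\theta$ (Lemmas 1, 4 and 5). Define
$$\Sigma_\theta=\mathbb E_{x\sim\nu_\theta}[z(x)z(x)^\top],\qquad z(x)=(x,\pi_\theta(x)).$$

### 3.1 Algorithm

Let $V_t=\sum_{j<t}z_jz_j^\top$. Let $\hat\theta_t$ be a measurable minimizer of $\sum_{j<t}|x_{j+1}-\theta'z_j|^2$ over $\theta'\in\mathcal M$. Set $\gamma=8(nd+2)$ and $t_k=4^k$. A *probing block* consists of $n+1$ consecutive inputs drawn independently and uniformly from the unit sphere.

> **Algorithm 1.** Play $u_0=0$. For $k=0,1,\dots$, start epoch $k$ at time $t=t_k$.
>
> 1. *Probing stage.* Test whether
> $$2^k\|\theta'-\hat\theta_t\|^2\le\exp\Big(\frac{\|\theta'-\hat\theta_t\|_{V_t}^2}{65\gamma}\Big)\quad\text{for all }\theta'\in\mathcal M.\tag{1}$$
> If (1) holds or $t+n+1>t_k+2^k$, set $s_k=t$ and go to step 2. Otherwise play a probing block and repeat step 1.
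> 2. *Greedy stage.* For $s_k\le t<t_{k+1}$, play $\pi_{\hat\theta_{s_k}}(x_t)$. If this input would have norm above $2^k$, play $0$ instead and for the rest of the epoch.

The test asks that all models much farther than $t^{-1/4}$ from the estimate be rejected by the data. The algorithm needs oracles for least squares, the test and planning. Our claims are statistical.

### 3.2 Regret Bounds

**Definition 1.** For $\theta\in\mathcal M$, let
$$\kappa_T(\theta)=\min\Big\{1,\ \inf_{\Delta\ne0,\ \theta+\Delta\in\mathcal M}\frac{\|\Delta\|_{\Sigma_\theta}^2+\|\Delta\|^4+1/T}{\|\Delta\|^2}\Big\}.$$
Also let $\Psi_T(\kappa)=\kappa^{-1}\log(1+\kappa\sqrt T)$, with $\Psi_T(0)=\sqrt T$.

Note that $\kappa_T\ge T^{-1/2}$. The function $\Psi_T(\kappa)$ decreases in $\kappa$, while $\kappa\Psi_T(\kappa)$ increases.

**Theorem 1.** Under Assumptions 1–2, for every $\theta\in\mathcal M$ and $T\ge1$, Algorithm 1 satisfies
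$$R_T(\theta)\le C\,\Psi_T(\kappa_T(\theta)).$$

**Theorem 2.** Under Assumptions 1–3, for every $\theta\in\mathcal M$ and $T\ge1$, there is $\theta'\in\mathcal M$ such that every policy satisfies
$$\max\{R_T(\theta),R_T(\theta')\}\ge\frac{c}{\kappa_T(\theta)}-C.$$

**Discussion of Theorems 1 and 2.** The three terms in $\kappa_T$ correspond to three ways of handling an alternative $\theta+\Delta$:

- Waiting for optimal play to expose it costs $\|\Delta\|^2/\|\Delta\|_{\Sigma_\theta}^2$.
- Probing until it is rejected costs $1/\|\Delta\|^2$.
- Ignoring it costs $T\|\Delta\|^2$.

Thus $1/\kappa_T$ is the price of the cheapest option against the worst alternative. At every system, Algorithm 1 is within a logarithmic factor of the hardest two-model subproblem, up to an additive logarithmic term. This is the benchmark of Cai & Low (2015). In the same sense, the minimax regret over $\mathcal M$ is $\sup_{\theta}1/\kappa_T(\theta)$.

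For smooth classes we can remove the gap.

**Definition 2.** The class is *$\varrho$-smooth at $\theta$* if there are a nonzero subspace $\mathcal T$ and a differentiable map $F:\{v\in\mathcal T:\|v\|\le\varrho\}\to\mathcal T^\perp$ such that:

- $F(0)=0$, $DF(0)=0$, and $DF$ is $(1/\varrho)$-Lipschitz;
- the graph $\{\theta+v+F(v)\}$ lies in $\mathcal M$ and contains all points of $\mathcal M$ within distance $\varrho$ of $\theta$.

In this case let $\kappa(\theta)=\min\{\|v\|_{\Sigma_\theta}^2:v\in\mathcal T,\ \|v\|=1\}$.

**Theorem 3.** Suppose Assumptions 1–3 hold and $\mathcal M$ is $\varrho$-smooth at $\theta$. Let $\kappa=\kappa(\theta)$, and allow constants to depend on $\varrho$. There are constants $c_*,\kappa_*>0$ such that, for every $T\ge1$ and
$$\mathcal N=\{\theta'\in\mathcal M:\|\theta'-\theta\|\le c_*(\kappa+T^{-1/2})^{1/2}\},$$
Algorithm 1 satisfies $\sup_{\mathcal N}R_T\le C\Psi_T(\kappa)$. If $\kappa\le\kappa_*$, every policy satisfies $\sup_{\mathcal N}R_T\ge c\Psi_T(\kappa)-C$.

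**Discussion of Theorem 3.** The regret grows like $\sqrt T$ until time $\kappa^{-2}$, and like $\kappa^{-1}\log(\kappa^2T)$ afterwards. For $\kappa>\kappa_*$ the upper bound is $C\log T$. No matching lower bound holds there in general, because all models on a smooth curve may share one optimal controller.

### 3.3 Technical Challenges and Sketch of Proofs

The optimal policy is nonlinear and nonsmooth, so Riccati perturbation theory is unavailable. We replace it by two consequences of convexity. First, certainty equivalence still has quadratic loss (Lemma 3). Second, the regret of any policy bounds its squared distance from the optimal trajectory driven by the same noise (Lemma 5).

For the upper bound, these facts form a cycle. Low regret keeps $V_t$ close to $t\Sigma_\theta$. This makes the next estimate accurate, which keeps the next epoch's regret low. One induction gives regret $O(\sqrt T)$, and a second improves it to $\Psi_T(\kappa_T)$. A standard confidence ellipsoid would lose a logarithm. We avoid this by using the unknown matrix $t\Sigma_\theta+\sqrt t\,I$ as the regularizer in the analysis (Lemma 7).

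For the lower bounds, Lemma 5 limits the information available to a low-regret learner. It remains to show that a change of model that is nearly invisible in closed loop must change the optimal policy proportionally. Lemma 8 proves this. It is a quantitative, nonlinear version of a theorem of Polderman (1986).

## 4 Examples

Here the cost is a fixed separable quadratic, Assumptions 1–3 hold, and $K$ is the unconstrained optimal gain. Proofs are in Appendix D.

**Corollary 1 (Every exponent occurs).** For each $\alpha\in(0,1/2)$, there is a fixed $C^1$ curve $\mathcal M$ of scalar systems, with $U=\mathbb R$, whose minimax regret lies between $cT^\alpha-C$ and $CT^\alpha\log(1+T)$. The constants may depend on $\alpha$.

**Corollary 2 (Known $A$).** Let $U=\mathbb R^m$, let $A$ be known, and let the unknown input matrix range over a ball of radius $\varrho$ around $B$. Theorem 3 applies with $\kappa\asymp\mu_*:=\lambda_{\min}(KK^\top)$.

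The resulting rate $\mu_*^{-1}\log(1+\mu_*\sqrt T)$ connects the polylogarithmic upper bound and the degenerate $\sqrt T$ lower bound of Cassel et al. (2020).

**Corollary 3 (Saturation).** Fix a single-input system with $B\ne0$ in the interior of $\mathcal M$. Let $\sigma^2$ be the stationary variance of its unconstrained optimal input. For $U=[-s,s]$ and all large $s$, both bounds of Theorem 3 apply with
$$\kappa\asymp s^{-3}e^{-s^2/(2\sigma^2)}.$$
The constants depend on the system and the class, but not on $s$ or $T$. In particular, $s^2=\alpha\sigma^2\log T$ gives local minimax regret $T^{\min(\alpha,1)/2+o(1)}$.

## 5 Conclusion

One restricted eigenvalue of the optimal policy's Gram matrix determines the regret of adaptive linear control up to a logarithm. We have not closed this gap for general classes. Unstable systems without a known stabilizer and partial observation are also outside our results.

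# Appendix

## A Definitions and Basic Lemmas

The lemmas in this section hold on $\Theta$ under Assumptions 1–2 and are proved in Appendix E. We drop the subscript $\theta$ when possible. By compactness, $\|A^t\|\le C\beta^t$ on $\Theta$ for a constant $\beta\in[1/2,1)$, which we enlarge when needed.

**Lemma 1 (Optimal policy).** There are $J\in[0,C]$ and a $\mu$-strongly convex function $h$, with $C$-Lipschitz gradient, $h(0)=0$ and $|\nabla h(0)|\le C$, such that
$$J+h(x)=\min_{u\in U}\{\ell(x,u)+g(Ax+Bu)\},\qquad g(y):=\mathbb Eh(y+w).\tag{2}$$
The minimizer $\pi(x)$ is unique and $C$-Lipschitz, and $|\pi(0)|\le C$. For $z=z(x)$ and any $z'=(x',u')\in\mathbb R^n\times U$,
$$\langle\nabla\ell(z)+\theta^\top\nabla g(\theta z),\,z'-z\rangle\ge\langle\nabla h(x),x'-x\rangle.\tag{3}$$

Define $\mathrm{Adv}_\theta(x,u)=\ell(x,u)+g(Ax+Bu)-h(x)-J$. For $u\in U$ it lies between $\frac\mu2|u-\pi(x)|^2$ and $C(1+|x|^2+|u|^2)$.

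Let $X_t=1+\sum_{j<t}\beta^{t-1-j}|w_j|$. Each moment of $X_t$ is bounded uniformly in $t$, and $\beta^{t-s}X_s\le X_t$ for $s\le t$.

**Lemma 2 (Stability).** There is a constant $\epsilon_1>0$ such that:

(a) If $|u_j-\pi(x_j)|\le\epsilon_1(1+|x_j|)$ for $s\le j<t$, then $|x_t|\le C(\beta^{t-s}|x_s|+X_t)$.

(b) If $|u_j|\le\bar u$ for $s\le j<t$, then $|x_t|\le C(\beta^{t-s}|x_s|+X_t+\bar u)$.

**Lemma 3 (Perturbation).** Optimal trajectories of one system, started at $x$ and $x'$ with the same noise, satisfy $\|x_t-x_t'\|_{L^2}\le C\beta^t|x-x'|$. For $\epsilon=\|\theta-\theta'\|$,
$$|\nabla h_\theta(x)-\nabla h_{\theta'}(x)|+|\pi_\theta(x)-\pi_{\theta'}(x)|\le C\epsilon(1+|x|),$$
$$\mathrm{Adv}_\theta(x,\pi_{\theta'}(x))\le C\epsilon^2(1+|x|)^2.$$

Let $z_t^*=(x_t^*,u_t^*)$ be the optimal trajectory from $0$, driven by the learner's noise. Let $V_t^*=\sum_{j<t}z_j^*z_j^{*\top}$.

**Lemma 4 (Stationary law).** The law of $x_t^*$ converges to a stationary law $\nu$. Each moment of $\nu$ is bounded by a constant, $\mathbb E_\nu xx^\top\succeq I$, and its density is at least $ce^{-3|x|^2/4}$. Moreover,
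$$\|\mathbb EV_t^*-t\Sigma\|\le C,\qquad\mathbb E\|V_t^*-t\Sigma\|^2\le Ct,$$
$$\big|\|\Delta\|_{\Sigma_\theta}-\|\Delta\|_{\Sigma_{\theta'}}\big|\le C\|\theta-\theta'\|\|\Delta\|.$$

Define
$$G_T=\mathbb E\sum_{t<T}\mathrm{Adv}_\theta(z_t),\qquad D_T=\sum_{t<T}|z_t-z_t^*|^2.$$
We may assume square-integrable inputs, since otherwise the regret is infinite.

**Lemma 5 (Regret controls the trajectory).** Every policy satisfies $\mathbb ED_T\le2G_T/\mu$ and $cG_T-C\le R_T\le G_T+C$. In particular, $J$ is the optimal average cost.

## B Proof of Theorem 1

### B.1 Probing and Estimation

**Lemma 6.** There is a random integer $i_*\ge0$, with $\mathbb P(i_*\ge i)\le Ce^{-ci}$, such that $\lambda_{\min}(V_t)\ge ci$ whenever $i>i_*$ probing blocks have been completed by time $t$.

*Proof.* We eliminate the initial state by the Cayley–Hamilton theorem, a device used by Lai & Wei (1985). Let $\sum_{j=0}^n\alpha_jA^j=0$, with $\alpha_n=1$ and $|\alpha_j|\le C$. For a block starting at time $\tau$, put $\zeta=\sum_{j=0}^n\alpha_jz_{\tau+j}$. By Cauchy–Schwarz,
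$$\zeta\zeta^\top\preceq C\sum_{j=0}^nz_{\tau+j}z_{\tau+j}^\top.$$

The state $x_\tau$ cancels from $\zeta$, which is therefore a fixed linear function of the block's inputs and noise. Blocks start at stopping times, so the vectors $\zeta_1,\zeta_2,\dots$ are i.i.d., centered and sub-Gaussian. If there are finitely many blocks, we extend the sequence by independent copies.

Each $\zeta$ is $(w_{\tau+n-1},u_{\tau+n})$ plus an independent vector, so its covariance is at least $I/m$. For $i$ independent, centered, isotropic vectors of bounded sub-Gaussian norm, the Gram matrix is at least $ciI$ with probability $1-Ce^{-ci}$ (Vershynin, 2018, Theorem 4.6.1). Apply this after whitening, and let $i_*$ be the last index at which it fails, or $0$ if there is none. ∎

Let $H_k=D_{t_k}+\|V_{t_k}^*-4^k\Sigma\|$ and $Q_k=\sum_{t=t_k}^{s_k-1}|z_t|^2$. The inequality $aa^\top\preceq2bb^\top+2|a-b|^2I$ gives, for $t_k\le t\le s_k$,
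$$4^k\Sigma\preceq2V_t+2H_kI,\qquad V_t\preceq2\cdot4^k\Sigma+(2H_k+Q_k)I.\tag{4}$$
Put $\Lambda_k=2+2^{-k}(2H_k+Q_k)$ and $\Delta_k=\hat\theta_{s_k}-\theta$. Within epoch $k$, write $\xi(\Delta)=2^k\|\Delta\|^2$.

**Lemma 7.** There is a random variable $\Xi_k\ge1$, with $\mathbb E\Xi_k^8\le C(\mathbb E\Lambda_k)^{1/4}$, such that for $t_k\le t\le s_k$ and $\hat\Delta=\hat\theta_t-\theta$,
$$\|\hat\Delta\|_{V_t}^2\le\gamma\log\big(\Xi_k^{64}(1+\xi(\hat\Delta))\big).\tag{5}$$
If $k$ exceeds a constant and $i_*\le(k+1)^2$, then also
$$\xi(\Delta_k)\le C\Xi_k.\tag{6}$$

*Proof.* Let $S_t=\sum_{i<t}w_iz_i^\top$, $W=4^k\Sigma+2^kI$ and $W_j=2^{-j}W$. We use the method of mixtures (Abbasi-Yadkori et al., 2011). Integrate the martingale $\exp(\langle\Gamma,S_t\rangle-\frac12\|\Gamma\|_{V_t}^2)$ over matrices $\Gamma$ with independent $N(0,W_j^{-1})$ rows. This gives the mean-one martingale
$$M_{j,t}=\det(I+W_j^{-1}V_t)^{-n/2}\exp\big(\tfrac12\|S_t\|^2_{(W_j+V_t)^{-1}}\big).$$
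Let $M=\sup_t\sum_{j\ge0}2^{-j-1}M_{j,t}\ge1$. Ville's inequality gives $\mathbb P(M\ge y)\le1/y$. Set $\Xi_k=(2\Lambda_kM)^{1/32}$. Its moment bound follows from Cauchy–Schwarz and $\mathbb E\sqrt M\le2$.

By (4), $V_t\preceq\Lambda_kW$. Hence, for every $j$,
$$\|S_t\|^2_{(W_j+V_t)^{-1}}\le(nd+2)\log(2^{j+1}\Lambda_kM).$$
To prove (5), we may assume $\|\hat\Delta\|_{V_t}\ge1$. Then (4) gives
$$\|\hat\Delta\|_W^2\le\Lambda_k(1+\xi(\hat\Delta))\|\hat\Delta\|_{V_t}^2.$$
So the least $j$ with $\|\hat\Delta\|_{W_j}\le\|\hat\Delta\|_{V_t}$ satisfies $2^j\le2\Lambda_k(1+\xi(\hat\Delta))$. Since $\theta\in\mathcal M$, optimality of least squares gives
$$\|\hat\Delta\|_{V_t}^2\le2\langle S_t,\hat\Delta\rangle\le2\sqrt2\,\|S_t\|_{(W_j+V_t)^{-1}}\|\hat\Delta\|_{V_t}.$$
These bounds prove (5).

Now write $\xi=\xi(\Delta_k)$. If (1) holds at time $s_k$, taking $\theta'=\theta$ and using (5) gives $\xi^{65}\le\Xi_k^{64}(1+\xi)$. Otherwise the epoch contains $\lfloor2^k/(n+1)\rfloor>i_*$ blocks, so Lemma 6 and (5) give $c\xi\le\gamma\log(\Xi_k^{64}(1+\xi))$. Either inequality implies (6). ∎

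### B.2 The Regret Bound

**Step 1: One epoch.** Inputs before $t_{k+1}$ have norm at most $2^k$. By Lemma 2(b),
$$|z_t|\le C(2^k+X_t)\qquad(t<t_{k+1}).\tag{7}$$
In particular, $\mathbb E\Lambda_k\le C8^k$ and $\mathbb E\Xi_k^8\le C2^k$.

By Lemma 3, there is a constant $\epsilon_0$ such that $\pi_{\theta'}$ satisfies the hypothesis of Lemma 2(a) whenever $\|\theta'-\theta\|\le\epsilon_0$. Define
$$\mathcal G_k=\Big\{i_*\le k^2,\ \ \|\Delta_{k-1}\|\le\epsilon_0,\ \ \|\Delta_k\|\le\epsilon_0,\ \ \max_{t<t_{k+1}}X_t\le2^{k/2}\Big\}.$$
Take $k\ge k_0$ for a large constant $k_0$. Lemma 6, inequality (6) and Markov's inequality give $\mathbb P(\mathcal G_k^c)\le C2^{-4k}$. By (7) and Cauchy–Schwarz,
$$\sum_{t<t_{k+1}}\mathbb E[(1+|z_t|^2)1_{\mathcal G_k^c}]\le C.$$

Epochs $k-1$ and $k$ together contain at most six intervals of probing, greedy play or zero input. On $\mathcal G_k$, Lemma 2 applies to each. So throughout epoch $k$,
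$$|x_t|\le C(\beta^{t-t_{k-1}}|x_{t_{k-1}}|+X_t)\le CX_t,$$
where the last step uses (7). Every proposed input then has norm at most $C2^{k/2}\le2^k$, so the algorithm does not switch to zero in this epoch.

Let $N_k=s_k-t_k\le2^k$. The definition of $X_t$ gives
$$\sum_{t=t_k}^{s_k-1}X_t^2\le C\Big(X_{t_k}^2+N_k+\sum_{t=t_k}^{s_k-1}|w_t|^2\Big).$$
By Wald's identity, $\mathbb EQ_k\le C(1+\mathbb EN_k)$. Applying Lemma 3 to the greedy rounds, we obtain
$$G_{t_{k+1}}-G_{t_k}\le C+C\,\mathbb EN_k+C2^{-k}\sum_{t=t_k}^{t_{k+1}-1}\mathbb E[X_t^2\,\xi(\Delta_k)1_{\mathcal G_k}].\tag{8}$$

**Step 2: Square-root regret.** Let $b_k=2^{-k}G_{t_k}$. Lemmas 4–5 and the bound on $\mathbb EQ_k$ give $\mathbb E\Lambda_k\le C(1+b_k)$. By (8) and Lemma 7,
$$b_{k+1}\le b_k/2+C(1+b_k)^{1/32}.$$
Also $b_{k_0}\le C$ by (7). Thus $b_k$ is bounded, and
$$G_t\le C\sqrt t\quad\text{for all }t,\qquad\mathbb E\Xi_k^8\le C.\tag{9}$$

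**Step 3: Faster estimation.** Fix $T$ and put $\kappa=\kappa_T(\theta)$. Define
$$a_k=\kappa2^k,\qquad r_k=1+\kappa G_{t_k}.$$
Let $k_1$ be the first $k\ge k_0$ with $a_k\ge a_*$, where $a_*$ is a large constant. Then $a_{k_1}\le C$, and $r_{k_1}\le C$ by (9). Let $k_2$ be the last $k$ with $4^k\le T$. If $k_2<k_1$, then $\kappa\sqrt T\le C$, and the theorem follows from (9) and Lemma 5.

Otherwise, consider $k_1\le k\le k_2$ and the event
$$\mathcal B_k=\{H_k>\kappa4^k/4\}\cup\{\Xi_k>a_k\}.$$
Apply Markov's inequality to $D_{t_k}$, $\|V^*_{t_k}-4^k\Sigma\|^2$ and $\Xi_k^8$. Lemmas 4–5 and (9) give
$$\mathbb P(\mathcal B_k)\le Cr_k/a_k^2.\tag{10}$$

For $\theta+\Delta\in\mathcal M$, Definition 1 gives $a_k\xi(\Delta)\le4^k\|\Delta\|_\Sigma^2+\xi(\Delta)^2+1$. Outside $\mathcal B_k$, inequality (4) turns this into
$$a_k\xi(\Delta)\le4\|\Delta\|_{V_t}^2+2\xi(\Delta)^2+2\qquad(t_k\le t\le s_k).\tag{11}$$
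Together with (5) and (6), this shows that on $\mathcal G_k$,
$$\xi(\Delta_k)\le C\Xi_k^2/a_k+C\Xi_k1_{\mathcal B_k}.\tag{12}$$

**Step 4: Few probes.** Work outside $\mathcal B_k$ and write $a=a_k$. We claim that (1) holds at any test time $t$ of epoch $k$ with
$$\lambda_{\min}(V_t)\ge1950\gamma\,\kappa^{-1}\log a.\tag{13}$$

First, every $\theta+\Delta\in\mathcal M$ with $\xi=\xi(\Delta)\ge1/4$ satisfies
$$\|\Delta\|_{V_t}^2\ge390\gamma\log(a+\xi).\tag{14}$$
Indeed, if $\xi\le a/4$, then (11) gives $4\|\Delta\|_{V_t}^2\ge a/8-2$, which suffices for large $a_*$. If $\xi>a/4$, use (13) and $\log(a+\xi)\le5(\xi/a)\log a$.

Since $\Xi_k\le a$, inequality (5) gives $\|\hat\Delta\|_{V_t}^2\le65\gamma\log(a+\xi(\hat\Delta))$. Comparing with (14) shows $\xi(\hat\Delta)<1/4$.

Now take $\theta'=\theta+\Delta\in\mathcal M$. Inequality (1) is trivial unless $2^k\|\theta'-\hat\theta_t\|^2>1$. In that case $\xi=\xi(\Delta)>1/4$, and
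$$2^k\|\theta'-\hat\theta_t\|^2\le4\xi\le(a+\xi)^2,$$
$$\|\theta'-\hat\theta_t\|_{V_t}^2\ge\tfrac12\|\Delta\|_{V_t}^2-\|\hat\Delta\|_{V_t}^2\ge130\gamma\log(a+\xi).$$
This proves the claim.

We have $a_k\le\kappa\sqrt T$. By Lemma 6, condition (13) therefore holds once more than $i_*+C\Psi_T(\kappa)$ blocks have been played in total. Hence $e_k:=\mathbb E[N_k1_{\mathcal B_k^c}]$ satisfies
$$\sum_{k=k_1}^{k_2}e_k\le C\Psi_T(\kappa).$$

**Step 5: Induction.** Insert (12) into (8). Hölder's inequality and (9) give
$$G_{t_{k+1}}-G_{t_k}\le C/\kappa+Ce_k+C2^k\,\mathbb P(\mathcal B_k)^{3/4}.$$
Multiply by $\kappa$, and use (10) and $r_k\ge1$:
$$r_{k+1}\le(1+Ca_k^{-1/2})r_k+C+C\kappa e_k.$$
The product of the factors $1+Ca_k^{-1/2}$ is bounded because $a_k$ doubles. Thus
$$r_{k_2+1}\le C\big(1+k_2-k_1+\kappa\Psi_T(\kappa)\big)\le C\log(1+\kappa\sqrt T).$$
Finally, $R_T\le G_{t_{k_2+1}}+C\le C\Psi_T(\kappa)$. ∎

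## C Proofs of Theorems 2 and 3

### C.1 Separation and Testing

Let $\|\cdot\|_*$ be the $L^2$ norm for Lebesgue measure on $\{|x|\le C_0\}$. The constant $C_0$ is chosen in the next proof.

**Lemma 8.** Under Assumption 3, there is a constant $\kappa_0\in(0,1)$ with the following property. If $\theta,\theta+\Delta\in\Theta$, $\|\Delta\|^2\le\kappa_0$ and $\|\Delta\|_{\Sigma_\theta}^2\le\kappa_0\|\Delta\|^2$, then
$$\|\pi_{\theta+\Delta}-\pi_\theta\|_*\ge c\|\Delta\|.$$

*Proof.* Write $\Delta=[\Delta_A\ \Delta_B]$ and $\epsilon=\|\Delta\|$. Primes refer to $\theta'=\theta+\Delta$.

*A region where the constraint is inactive.* Define
$$u(y)=\arg\min_{u\in U}\{\ell_2(u)+\langle B^\top\nabla g(y),u\rangle\},\qquad x(y)=A^{-1}(y-Bu(y)).$$
The first-order condition for $u(y)$ is exactly that for $\pi(x(y))$. Hence $\pi(x(y))=u(y)$ and $\theta z(x(y))=y$.

The map $u(\cdot)$ is $C$-Lipschitz. It vanishes at the minimizer of $g$, which has norm at most $C$. So $|u(y)|\le1/2$ on a ball $\mathcal O$ of constant radius around that minimizer. Choose $C_0$ with $|x(y)|\le C_0$ on $\mathcal O$. Since $x(\cdot)$ has the Lipschitz left inverse $\theta z(\cdot)$,
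$$\|f\circ x\|_{L^2(\mathcal O)}\le C\|f\|_*\quad\text{for every measurable }f.\tag{15}$$

Let $y\in\mathcal O$, $x=x(y)$ and $z=z(x)$. For small $\kappa_0$, Lemma 3 puts both $\pi(x)$ and $\pi'(x)$ in the interior of $U$. Each therefore makes the gradient of its objective in (2) vanish. Evaluating the primed gradient at $\pi(x)$ gives
$$\begin{aligned}C|\pi'(x)-\pi(x)|&\ge|B'^\top\nabla g'(y+\Delta z)-B^\top\nabla g(y)|\\&\ge|\Delta_B^\top\nabla g(y)|-C|\Delta z|-C|\nabla(g'-g)(y)|.\end{aligned}\tag{16}$$
We estimate the three terms in $L^2(\mathcal O)$.

*First term.* By Lemma 4,
$$\|\Delta_A\|\le\|\Delta_Ax\|_{L^2(\nu)}\le\sqrt{\kappa_0}\,\epsilon+C\|\Delta_B\|.$$
So $\|\Delta_B\|\ge c\epsilon$ when $\kappa_0\le1/4$. For each nonzero column $e$ of $\Delta_B$, the function $\langle e,\nabla g\rangle$ increases at rate at least $\mu|e|$ in the direction $e/|e|$. The first term thus has norm at least $c\epsilon$.

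*Second term.* By (15) and the density bound in Lemma 4, its norm is at most $C\sqrt{\kappa_0}\,\epsilon$.

*Third term.* Let $\tilde h=h'-h$, and let $\mathsf P$ be the transition operator of the optimal closed loop of $\theta$. Subtracting the two Bellman equations gives $\tilde h-\mathsf P\tilde h+J'-J=f$, where
$$f(x)=g'(\theta'z(x))-g'(\theta z(x))-\mathrm{Adv}_{\theta'}(z(x)).$$
By Lemma 3, $|f(x)|\le C(1+|x|)|\Delta z(x)|+C\epsilon^2(1+|x|)^2$. By Cauchy–Schwarz,
$$\mathbb E_\nu[(1+|x|)^2|\Delta z|^2]\le C\epsilon\|\Delta\|_\Sigma,$$
so $\|f\|_{L^2(\nu)}\le C\kappa_0^{1/4}\epsilon$.

Gaussian integration by parts gives $\nabla(g'-g)(y)=\mathbb E[w\,\tilde h(y+w)]$. This expression is unchanged by adding a constant to $\tilde h$. For every $N$, up to such a constant,
$$\tilde h=\sum_{t<N}\mathsf P^tf+\big(\mathsf P^N\tilde h-\mathsf P^N\tilde h(0)\big).$$
For $y\in\mathcal O$ and any $\phi$, Cauchy–Schwarz and the density bound give $\mathbb E|w\,\phi(y+w)|\le C\|\phi\|_{L^2(\nu)}$. The operator $\mathsf P$ is a contraction on $L^2(\nu)$. Lemmas 2–3 also give
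$$|\mathsf P^N\tilde h(x)-\mathsf P^N\tilde h(0)|\le C\epsilon\beta^N(1+|x|)^2.$$
So the third term is at most $C\epsilon(N\kappa_0^{1/4}+\beta^N)$.

Choose $N$ large and then $\kappa_0$ small. The lemma follows from (15) and (16). ∎

For a fixed policy and $1\le t<T$, let
$$\Gamma_t(\vartheta)=\mathbb E_\vartheta\big[\mathrm{Adv}_\vartheta(z_t)+|z_{t-1}-z_{t-1}^*|^2\big].$$
By Lemma 5, $\sum_{t=1}^{T-1}\Gamma_t(\vartheta)\le CG_T(\vartheta)$.

**Lemma 9.** There is a constant $c_1\in(0,1)$ with the following property. If $\vartheta,\vartheta'=\vartheta+\Delta\in\Theta$ and
$$t\|\Delta\|_{\Sigma_\vartheta}^2+(1+G_T(\vartheta))\|\Delta\|^2\le c_1,$$
then $\Gamma_t(\vartheta)+\Gamma_t(\vartheta')\ge c\|\pi_\vartheta-\pi_{\vartheta'}\|_*^2$.

*Proof.* Let $\mathcal H$ consist of the seed and $z_0,\dots,z_{t-1}$. The KL divergence between its two laws is at most $\frac12\mathbb E_\vartheta\|\Delta\|_{V_t}^2$, which is at most $Cc_1$ by Lemmas 4–5. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/4$.

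Choose a constant $C_1$ with $\mathbb P(|z_{t-1}^*|>C_1-1)\le1/4$. The minimum of the two laws gives the event $\{|z_{t-1}|\le C_1\}$ mass at least $\frac12-\mathbb E_\vartheta|z_{t-1}-z_{t-1}^*|^2$. On this event, both conditional densities of $x_t$ are at least $c$ on $\{|x|\le C_0\}$.

The input is the same function of $(\mathcal H,x_t)$ in both models, and the two advantages sum to at least $\frac\mu4|\pi_\vartheta(x_t)-\pi_{\vartheta'}(x_t)|^2$. Hence
$$\mathbb E_\vartheta\mathrm{Adv}_\vartheta(z_t)+\mathbb E_{\vartheta'}\mathrm{Adv}_{\vartheta'}(z_t)\ge c\big(\tfrac12-\mathbb E_\vartheta|z_{t-1}-z_{t-1}^*|^2\big)\|\pi_\vartheta-\pi_{\vartheta'}\|_*^2.$$
Rearrange, using $\|\pi_\vartheta-\pi_{\vartheta'}\|_*\le C$. ∎

### C.2 Proof of Theorem 2

By Lemma 5, it suffices to prove the bound for $G_T$. Put $\kappa=\kappa_T(\theta)$. The claim is trivial if $\kappa>\kappa_0$. Otherwise, compactness gives a minimizer $\theta'=\theta+\Delta$ in Definition 1. With $\epsilon=\|\Delta\|$,
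$$\epsilon^2\le\kappa,\qquad\|\Delta\|_\Sigma^2\le\kappa\epsilon^2,\qquad\frac1{\kappa\epsilon^2}\le T.$$
We are done if $1+G_T(\theta)>c_1/(2\kappa)$. If not, Lemma 9 applies for $1\le t\le c_1/(2\kappa\epsilon^2)$. Summing over these times and using Lemma 8,
$$G_T(\theta)+G_T(\theta')\ge c\epsilon^2\Big(\frac{c_1}{2\kappa\epsilon^2}-1\Big)\ge\frac c\kappa-C.\qquad∎$$

### C.3 Proof of Theorem 3

Let $\bar\kappa=\kappa+T^{-1/2}$ and $r=c_*\sqrt{\bar\kappa}/2$. Since $\kappa\le C$, we may choose $c_*$ so that $r\le\varrho/4$.

Take $\vartheta\in\mathcal N$ and another point $\vartheta+\Delta$ on the graph in Definition 2. Let $\Delta_{\mathcal T}$ be the projection of $\Delta$ onto $\mathcal T$. The bounds on $DF$ and Lemma 4 give
$$\|\Delta_{\mathcal T}\|\ge\|\Delta\|/2,\qquad\big|\|\Delta\|_{\Sigma_\vartheta}-\|\Delta_{\mathcal T}\|_{\Sigma_\theta}\big|\le C(r+\|\Delta\|)\|\Delta\|.\tag{17}$$

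**Upper bound.** By Theorem 1, it suffices to show $\kappa_T(\vartheta)\ge c\kappa$ on $\mathcal N$. This is immediate if $\kappa\le T^{-1/2}$, so assume otherwise. Then $r\le c_*\sqrt\kappa$.

Alternatives with $\|\Delta\|>\varrho/2$ have ratio at least $\varrho^2/4\ge c\kappa$ in Definition 1. All other alternatives lie on the graph. For small $c_*$, inequality (17) gives
$$\|\Delta\|_{\Sigma_\vartheta}+C\|\Delta\|^2\ge\sqrt\kappa\,\|\Delta\|/4,$$
so their ratio is also at least $c\kappa$.

**Lower bound.** Let $v$ attain $\kappa(\theta)$. For $0\le s\le r$, put $\theta_s=\theta+sv+F(sv)\in\mathcal N$ and $\pi_s=\pi_{\theta_s}$. By (17),
$$\|\theta_{s'}-\theta_s\|_{\Sigma_{\theta_s}}\le(\sqrt\kappa+Cr)|s'-s|.\tag{18}$$
For small $\kappa_*$ and $c_*$, Lemma 8 gives $\|\pi_r-\pi_0\|_*\ge cr$.

The map $s\mapsto\pi_s$ is $C$-Lipschitz in $\|\cdot\|_*$. Therefore, when $\delta/r$ is below a small constant,
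$$\int_0^{r-\delta}\|\pi_{s+\delta}-\pi_s\|_*\,ds\ge\Big\|\int_{r-\delta}^r\pi_s\,ds-\int_0^\delta\pi_s\,ds\Big\|_*\ge\delta(cr-C\delta)\ge c\delta r.$$
By Cauchy–Schwarz,
$$\int_0^{r-\delta}\|\pi_{s+\delta}-\pi_s\|_*^2\,ds\ge c\delta^2r.\tag{19}$$

Write $\Psi=\Psi_T(\kappa)$, so that $1/\bar\kappa\le\Psi\le\sqrt T$. We may assume $G_T(\theta_s)\le\Psi$ for all $s$, since otherwise Lemma 5 finishes the proof. Set
$$\delta_t^2=\frac{c_2}{t\bar\kappa+\Psi}\le c_2\bar\kappa.$$
For a small constant $c_2$, inequality (19) applies to $\delta_t$. By (18), Lemma 9 also applies at time $t$ to every pair $(\theta_s,\theta_{s+\delta_t})$. Integrating over $s$ and summing over $t$ gives
$$\sup_sG_T(\theta_s)\ge c\sum_{t=1}^{T-1}\frac1{t\bar\kappa+\Psi}\ge\frac c{\bar\kappa}\log\Big(1+\frac{T\bar\kappa}\Psi\Big)-C\ge c\Psi_T(\bar\kappa)-C.$$
Finally, $\Psi_T(\bar\kappa)\ge\Psi_T(\kappa)/2$, and Lemma 5 converts $G_T$ to $R_T$. ∎

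## D Proofs for Section 4

**Proof of Corollary 1.** Fix a scalar system $\theta$ with $0<|A|<1$, and let $\Theta$ be a small closed ball around it. Its optimal policy is linear, so $\Sigma_\theta$ has rank one. Choose orthonormal row vectors $e_0,e_1$ with $\|e_0\|_{\Sigma_\theta}=0$. Put $p=1/(1-\alpha)\in(1,2)$ and
$$\mathcal M=\{\theta_s=\theta+se_0+s^pe_1:0\le s\le s_0\}.$$
For $\Delta=\theta_{s'}-\theta_s$ we have $\|\Delta\|\asymp|s-s'|$. Also $|s^p-s'^p|\ge\max(s,s')^{p-1}|s-s'|$. For small $s_0$, Lemma 4 therefore gives
$$\|\Delta\|_{\Sigma_{\theta_s}}\ge c|s^p-s'^p|-Cs|s-s'|\ge c|s-s'|^p.$$
Hence $\kappa_T\ge c\inf_{\delta>0}\{\delta^{2p-2}+1/(T\delta^2)\}\ge cT^{-\alpha}$ throughout $\mathcal M$. Taking $s=0$ and $s'=s_0T^{-1/(2p)}$ gives $\kappa_T(\theta)\le CT^{-\alpha}$. Apply Theorems 1–2. ∎

**Proof of Corollary 2.** The tangent space consists of the matrices $[0\ \Delta_B]$. So $\kappa=\lambda_{\min}(K\,\mathbb E_\nu[xx^\top]K^\top)$, and $I\preceq\mathbb E_\nu[xx^\top]\preceq CI$ by Lemma 4. ∎

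**Proof of Corollary 3.** Since $A$ is invertible and $B\ne0$, we have $K\ne0$ and $\sigma>0$. For a standard normal $Z$, let $\omega(\sigma)=\mathbb E(|\sigma Z|-s)_+^2$. Direct integration gives $\omega(\sigma)\asymp s^{-3}e^{-s^2/(2\sigma^2)}$ for $s\ge1$, locally uniformly in $\sigma>0$. Write $\omega=\omega(\sigma)$.

Consider a policy that knows $\theta$ and clips the inputs of the unconstrained optimal trajectory driven by the same noise. Since $A$ is stable, it satisfies $\mathbb E(u_t-Kx_t)^2\le C\omega$. The unconstrained advantage is a fixed multiple of $(u-Kx)^2$, and $\pi$ has no larger average cost than this policy. Hence $\mathbb E_\nu(\pi(x)-Kx)^2\le C\omega$, which gives $\kappa\le C\omega$.

Conversely, let $(a,b)$ be a unit eigenvector of $\Sigma$ with eigenvalue $\kappa$. Then $|a|\le\sqrt\kappa+C|b|$, so $|b|\ge c$ for large $s$. The gain $K'=-a^\top/b$ satisfies
$$\mathbb E_\nu(\pi(x)-K'x)^2\le C\kappa,\qquad\|K'-K\|\le C\sqrt\omega.$$
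So $A+BK'$ is uniformly stable for large $s$, and its stationary input has standard deviation $\sigma'=\sigma+O(\sqrt\omega)$. Since $s^2\sqrt\omega\to0$, we have $\omega(\sigma')\ge c\omega$.

Drive the stationary loops of $\pi$ and $K'$ by the same noise. Stability of $A+BK'$ shows that their inputs differ by at most $C\sqrt\kappa$ in $L^2$. Because $|\pi|\le s$, this implies $\omega(\sigma')\le C\kappa$. ∎

## E Proofs of Technical Lemmas

We use an elementary fact. Let $f,f'$ be differentiable convex functions with minimizers $u,u'$ on $U$, and let $f$ be $\mu$-strongly convex. Put $\eta=|\nabla f(u')-\nabla f'(u')|$. The two first-order conditions give
$$\tfrac\mu2|u-u'|^2\le f(u')-f(u)\le\eta|u-u'|-\tfrac\mu2|u-u'|^2.$$
Therefore
$$|u-u'|\le\eta/\mu,\qquad f(u')-f(u)\le\eta^2/(2\mu).\tag{20}$$

**Proof of Lemma 1.** We use the vanishing discount method. Let $P$ solve $P=LI+A^\top PA$. Call $v$ *regular* if both $v$ and $\frac12x^\top Px-v$ are convex. Regular functions have $C$-Lipschitz gradients. For $\alpha\in(0,1]$, define
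$$\mathsf B_\alpha v(x)=\min_{u\in U}\{\ell(x,u)+\alpha\,\mathbb Ev(Ax+Bu+w)\}.$$

If $v$ is regular, then $\mathsf B_\alpha v$ is regular and $\mu$-strongly convex. This holds because partial minimization preserves joint convexity and an infimum of concave functions is concave. The operator is also continuous under convergence of $\alpha$ and pointwise convergence of regular functions. Indeed, such functions converge locally uniformly under a common quadratic bound, and the minimizing inputs stay bounded.

For $\alpha<1$, the iterates $\mathsf B_\alpha^N0$ increase. They are bounded by the cost of zero input, which is at most $C(|x|^2+1/(1-\alpha))$. So they converge to a regular fixed point $v_\alpha$. Its minimizer $\bar x$ satisfies
$$\tfrac\mu2|\bar x|^2\le(1-\alpha)v_\alpha(\bar x)\le(1-\alpha)v_\alpha(0)\le C.$$
Hence $|\nabla v_\alpha(0)|\le C$. By Arzelà–Ascoli, along a sequence $\alpha\uparrow1$ we have $v_\alpha-v_\alpha(0)\to h$ and $(1-\alpha)v_\alpha(0)\to J$. The limit satisfies (2).

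The bounds on $\pi$ follow from strong convexity and (20). The function $x'\mapsto\mathrm{Adv}(x',\pi(x))$ is minimized at $x$, so
$$\nabla h(x)=\nabla_x\ell(z(x))+A^\top\nabla g(\theta z(x)).\tag{21}$$
Together with the first-order condition in $u$, this gives (3). ∎

**Proof of Lemma 2.** Part (b) follows from $\|A^t\|\le C\beta^t$.

For (a), let $\Phi=\sqrt{h-\min h}$. By Lemma 1, $\Phi$ is $C$-Lipschitz and $c|x|-C\le\Phi(x)\le C(1+|x|)$. Jensen's inequality gives $g\ge h$. So (2) implies, for a constant $\beta_0<1$,
$$\Phi(\theta z(x))^2\le\Phi(x)^2+J-\tfrac\mu2|x|^2\le\beta_0^2\Phi(x)^2+C.$$
Under the hypothesis, $\Phi(x_{j+1})\le(\beta_0+C\epsilon_1)\Phi(x_j)+C(1+|w_j|)$. Choose $\epsilon_1$ small and iterate. ∎

**Proof of Lemma 3.** Run the optimal loops of $\theta$ and $\theta'$ with the same noise. Let $p_t=\nabla h(x_t)$ and $\lambda_t=\nabla g(\theta z_t)=\mathbb E_tp_{t+1}$, where $\mathbb E_t$ conditions on $w_0,\dots,w_{t-1}$. Write $\delta$ for the unprimed quantity minus the primed one, and put $\chi_t=\mathbb E\langle\delta p_t,\delta x_t\rangle$.

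Apply (3) to each trajectory, using the other as the comparison point. Adding the two inequalities gives
$$\mu|\delta z_t|^2\le\langle\delta p_t,\delta x_t\rangle-\langle\theta^\top\lambda_t-\theta'^\top\lambda_t',\delta z_t\rangle.$$
We have $\delta x_{t+1}=\theta\,\delta z_t+(\theta-\theta')z_t'$, which does not depend on $w_t$. Therefore
$$\mu\,\mathbb E|\delta z_t|^2\le\chi_t-\chi_{t+1}+\epsilon\,\mathbb E\big[|\delta\lambda_t||z_t'|+|\lambda_t'||\delta z_t|\big].\tag{22}$$

For two trajectories of the same loop, $\mu\mathbb E|\delta x_t|^2\le\chi_t\le C\mathbb E|\delta x_t|^2$. Then (22) gives $\chi_{t+1}\le(1-c)\chi_t$, which proves the first claim.

Now start both loops at $x$, so that $\chi_0=0$. We use exponentially weighted norms, as in the sensitivity analysis of Grüne et al. (2020). For $\alpha\in[\beta,1)$, let
$$[a]^2=\sum_t\alpha^t\mathbb E|a_t|^2,\qquad Y=(1+|x|)/\sqrt{1-\alpha}.$$
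By Lemma 2, the states, inputs and adjoint variables $p_t,\lambda_t$ of both loops have $L^2$ norm at most $C(1+|x|)$. In particular, $[z']+[\lambda']\le CY$.

Subtracting the two versions of (21) and iterating forward gives
$$\|\delta p_t\|_{L^2}\le C\sum_{j\ge0}\beta^j\big(\|\delta z_{t+j}\|_{L^2}+\epsilon\|\lambda'_{t+j}\|_{L^2}\big).$$
Since $\beta/\sqrt\alpha\le\sqrt\beta$, Minkowski's inequality gives
$$[\delta p]+[\delta\lambda]\le C([\delta z]+\epsilon Y),$$
with $C$ independent of $\alpha$. Summation by parts gives $\sum_t\alpha^t(\chi_t-\chi_{t+1})\le2(1-\alpha)[\delta p][\delta z]$. Thus the weighted sum of (22) yields
$$\mu[\delta z]^2\le C\big((1-\alpha)[\delta z]+\epsilon Y\big)\big([\delta z]+\epsilon Y\big).$$

Fix $\alpha$ with $C(1-\alpha)\le\mu/2$. Then $[\delta z]\le C\epsilon Y$, and so $|\delta p_0|\le[\delta p]\le C\epsilon(1+|x|)$. This is the bound on $\nabla h$. Averaging gives the same bound on $\nabla g$, and (20) gives the remaining claims. With $\epsilon=0$, the argument also shows that the solution in Lemma 1 is unique. ∎

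**Proof of Lemma 4.** By Lemmas 2–3, the laws of $x_t^*$ and $x_{t+s}^*$ are within Wasserstein-2 distance $C\beta^t$. They converge to a stationary law $\nu$, and Fatou's lemma bounds its moments. This law is a mixture of distributions $N(y,I)$, with at least half the weight on $|y|\le C$. This gives the second-moment and density lower bounds.

Let $f$ be an entry of $z(x)z(x)^\top$. Then $|f(x)-f(x')|\le C(1+|x|+|x'|)|x-x'|$. Coupling with a stationary trajectory gives
$$\big|\mathbb E[f(x_t)\mid x_0=x]-\mathbb E_\nu f\big|\le C\beta^t(1+|x|^2).$$
Summing over $t$ bounds the bias of $V_t^*$. The same estimate gives $|\operatorname{Cov}(f(x_s^*),f(x_t^*))|\le C\beta^{|t-s|}$, which bounds its variance.

For the last claim, start the loops of $\theta$ and $\theta'$ at $0$. Lemma 3 gives $\|\delta\lambda_t\|_{L^2}\le C(\|\delta z_t\|_{L^2}+\epsilon)$, and $|\chi_t|\le C$. Summing (22) without weights therefore gives
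$$\sum_{t<T}\mathbb E|\delta z_t|^2\le C(1+\epsilon^2T).$$
Apply the triangle inequality to $(T^{-1}\sum_{t<T}\mathbb E|\Delta z_t|^2)^{1/2}$ and its primed counterpart, and let $T\to\infty$. ∎

**Proof of Lemma 5.** Let $p_t^*=\nabla h(x_t^*)$. Strong convexity and (3) give
$$\ell(z_t)-\ell(z_t^*)\ge\tfrac\mu2|z_t-z_t^*|^2+\langle p_t^*,x_t-x_t^*\rangle-\langle\nabla g(\theta z_t^*),x_{t+1}-x_{t+1}^*\rangle.$$
The difference $x_{t+1}-x_{t+1}^*$ does not depend on $w_t$. So $\nabla g(\theta z_t^*)$ can be replaced by $p_{t+1}^*$ in expectation, and the sum telescopes:
$$\mathbb E\sum_{t<T}(\ell(z_t)-\ell(z_t^*))\ge\tfrac\mu2\mathbb ED_T-\mathbb E\langle p_T^*,x_T-x_T^*\rangle.\tag{23}$$

By (2), $R_T=G_T-\mathbb Eh(x_T)$, and the left side of (23) equals $R_T+\mathbb Eh(x_T^*)$. Convexity of $h$ now gives $G_T\ge\frac\mu2\mathbb ED_T$. Since $h\ge-C$, we also have $R_T\le G_T+C$.

Finally, $|x_T-x_T^*|^2\le CD_T$, so (23) gives
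$$R_T\ge\tfrac\mu2\mathbb ED_T-C\sqrt{\mathbb ED_T}-C\ge\tfrac\mu4\mathbb ED_T-C.$$
Therefore $G_T=R_T+\mathbb Eh(x_T)\le R_T+C+C\,\mathbb ED_T\le C(R_T+C)$. ∎
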